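# A local function-counting theorem for linear classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cover's theorem counts the linear dichotomies of $n$ points in general position in $\mathbb R^d$. The Local VC-Entropy counts only those with at most $k$ errors, and this number depends on the data. We prove that, among distributions giving zero mass to every linear hyperplane, its expectation is smallest when the labels are pure noise. This holds for all $k\le (n-d)/2$, and for all $k<n/2$ when $n\ge 4d^2$. The case $k=0$ is a theorem of Wagner and Welzl. For the same distributions, we find the exact minimum and maximum of the expected sum, over all dichotomies, of any convex function of the number of errors. The maximum is attained on the moment curve, and the corresponding deterministic bound is a summed form of the Eckhoff–Linhart–Welzl conjecture. Both results follow from a positivity theorem for the levels of simple hyperplane arrangements in every dimension.

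**Keywords:** Local Vapnik–Chervonenkis entropy; Function counting; Linear classifiers; Levels in arrangements; Statistical Learning Theory

## 1. Introduction

The VC-Entropy measures a hypothesis class by the number of dichotomies that it induces on a sample (Vapnik, 1998). For linear classifiers this number is known exactly. On $n$ points in general position in $\mathbb R^d$ it equals

$$C(n,d)=2\sum_{i=0}^{d-1}\binom{n-1}{i},$$

whatever the points and their labels (Cover, 1965).

Local complexity measures retain only the functions with small error (Bartlett, Bousquet, & Mendelson, 2005; Koltchinskii, 2006). Oneto, Anguita, and Ridella (2016) applied this principle to the count of dichotomies, obtaining the Local VC-Entropy and a generalization bound based on it. How much can such a localization save? Cover's formula does not say, because the local count depends on the data.

For zero errors the answer is known. The probability that a sample is linearly separable is $2^{-n}C(n,d)$ under random labels (Wendel, 1962), and no nondegenerate distribution gives less (Wagner & Welzl, 2001). This is the continuous analogue of the Upper Bound Theorem for polytopes (McMullen, 1970).

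When errors are allowed, the question concerns levels in hyperplane arrangements. Clarkson and Shor (1989) found the maximal order of growth of the $(\le k)$-level in fixed dimension. Eckhoff (1993), Linhart (1994) and Welzl (2001) conjectured that the exact maximum is attained on the moment curve. For vertices of spherical arrangements, Wagner (2006) proved this up to a factor of four. Streltsova and Wagner (2025a, 2025b) encoded all the level counts in a *$g$-matrix*. They proved that its first quadrant is nonnegative for $d=3$, and conjectured this for every $d$.

We obtain three results.

1. For nondegenerate distributions and $k\le(n-d)/2$, the expected number of dichotomies with at most $k$ errors is at least
$$C(n,d)\,2^{-n}\sum_{t\le k}\binom nt .$$
Random labels give equality. Localization therefore saves at most a binomial tail factor in expectation.
2. Among all samples in general position, the moment curve with constant labels maximizes the sum of any convex function of the number of errors. This holds for faces of every dimension, and it gives the Eckhoff–Linhart–Welzl inequalities after one further summation over $k$. We do not prove the unsummed conjecture.
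3. For every $d$, the partial sums over the first index of the $g$-matrix are nonnegative in its first quadrant. This implies the other two results. We make no claim about individual entries.

The third result has two known special cases besides $d\le3$. The first row of the $g$-matrix was studied by Lee (1991) and Welzl (2001). When the $(\le k)$-level lies in an open hemisphere, the partial sums count vertices met by a linear sweep (Mulmuley, 1993). That restriction is decisive for us, since the proof of the first result needs all levels up to the median, and these need not lie in any hemisphere. We replace the sweep by a cohomological argument. It uses complexes labelled by products of linear forms, an idea taken from cellular resolutions (Bayer & Sturmfels, 1998) and oriented matroid ideals (Novik, Postnikov, & Sturmfels, 2002).

Section 2 gives the definitions and the statements. Section 3 proves the positivity theorem. Section 4 derives the lower bound, and Section 5 the admissible range for convex functions. Section 6 contains the conclusions.

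## 2. The Local VC-Entropy of linear classifiers

Let $\mu$ be a distribution on $\mathbb R^d\times\{\pm1\}$, and let $(X_1,Y_1),\dots,(X_n,Y_n)$ be drawn independently from it. Throughout,

$$n>d\ge1,\qquad m=n-d .$$

We consider the classifiers $x\mapsto\operatorname{sign}\langle w,x\rangle$ with $w\ne0$. A bias term or a finite-dimensional feature map can be absorbed in $X$. Let $L^*\le1/2$ be the infimum of their generalization errors. We call $\mu$ *nondegenerate* if $\mathbb P\{\langle w,X\rangle=0\}=0$ for every $w\ne0$.

A *configuration* is a sequence $V=(z_1,\dots,z_n)$ in $\mathbb R^d$ in which any $d$ vectors are linearly independent. For nondegenerate $\mu$, the sequence

$$V_n=(Y_1X_1,\dots,Y_nX_n)$$

is almost surely a configuration.

The *faces* of $V$ are the sign vectors $F=(\operatorname{sign}\langle w,z_i\rangle)_{i\le n}$ with $w\neq0$. For any sign vector $F$, write $F_-,F_0,F_+$ for the three index sets, and put $|F|=|F_-|+|F_+|$. A face has *level* $|F_-|$ and *dimension*

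$$\dim F=d-1-|F_0|=|F|-m-1\ge0. \tag{1}$$

Let $f_{s,t}(V)$ be the number of faces with $s$ zeros and level $t$, and put

$$f_{s,\le k}(V)=\sum_{t\le k}f_{s,t}(V),\qquad f_V(x,y)=\sum_{s,t}f_{s,t}(V)x^sy^t .$$

Faces without zeros correspond to dichotomies, and their level is the number of errors. Thus $\ln f_{0,\le k}(V_n)$ is the empirical Local VC-Entropy at radius $k/n$, and $\ln\mathbb E f_{0,\le k}(V_n)$ is its annealed version.

Suppose that the labels are fair signs independent of the inputs. There are $\binom nsC(n-s,d-s)$ faces with $s$ zeros, and each has a binomially distributed level. In this case $\mathbb E f_{V_n}$ equals

$$f^\circ(x,y)=\sum_{s=0}^{d-1}\binom ns C(n-s,d-s)\,x^s\Big(\frac{1+y}2\Big)^{n-s}. \tag{2}$$

We write $f^\circ_{s,t}$ and $f^\circ_{s,\le k}$ for its coefficients and their partial sums. Finally, let

$$e_u(l)=\binom ml\big[u^l(1-u)^{m-l}-u^{m-l}(1-u)^l\big],$$

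with $e_u(l)=0$ for $l\notin[0,m]$. Then $e_u(l)=-e_u(m-l)$, and $e_u(l)\ge0$ for $0\le u\le1/2$ and $l\le m/2$.

**Theorem 2.1.** *Let $\mu$ be nondegenerate.*

*(a) For $0\le k\le m/2$ and $0\le s<d$, we have $\mathbb E f_{s,\le k}(V_n)\ge f^\circ_{s,\le k}$.*

*(b) For $0\le k\le m/2$,*

$$\mathbb E f_{0,\le k}(V_n)\ \ge\ \frac{C(n,d)}{2^n}\sum_{t\le k}\binom nt+\frac{n!}{m!\,(d-1)!}\int_{L^*}^{1/2}(u-L^*)^{d-1}e_u(k)\,du. \tag{3}$$

*(c) If $n\ge4d^2$, then $\mathbb E f_{0,\le k}(V_n)\ge f^\circ_{0,\le k}$ for every $k<n/2$.*

For $k<m/2$, the integral in Eq. (3) is positive as soon as some linear classifier beats random guessing.

Let $V_{\rm cyc}$ be the *cyclic* configuration $z_i=(1,i,\dots,i^{d-1})$. Its faces without zeros are the sign sequences with at most $d-1$ sign changes.

**Theorem 2.2.** *Let $\phi:\{0,\dots,n\}\to\mathbb R$ be convex and let $0\le s<d$. Every configuration $V$ satisfies*

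$$\sum_t\phi(t)f_{s,t}(V)\le\sum_t\phi(t)f_{s,t}(V_{\rm cyc}). \tag{4}$$

*Every nondegenerate $\mu$ satisfies*

$$\sum_t\phi(t)f^\circ_{s,t}\ \le\ \mathbb E\sum_t\phi(t)f_{s,t}(V_n)\ \le\ \sum_t\phi(t)f_{s,t}(V_{\rm cyc}), \tag{5}$$

*and each end is attained by a nondegenerate distribution.*

Both theorems rest on the following numbers. For $0\le j<d$, $0\le k\le m$ and $p=d-1-j$, define

$$h_{j,k}(V)=\sum_{F:\,|F_-|\le k}(-1)^{\dim F-j}\binom{k-|F_-|+p}{p}\binom{\dim F+k-|F_-|}{j}, \tag{6}$$

where $F$ runs over the faces of $V$. For $k=0$ this is the usual $h$-vector of the polytope of consistent classifiers. For $k<m/2$ these numbers are the partial sums of the $g$-matrix (Lemma 3.3).

**Theorem 2.3.** *For every configuration $V$, every $0\le j<d$ and every $0\le k\le m$,*

$$h_{j,k}(V)\ge0.$$

*If $V$ has a face of level $t\le k$, then also $h_{0,k}(V)\ge\binom{k-t+d-1}{d-1}$.*

## 3. A positivity theorem for the error levels

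We show that the alternating sum in Eq. (6) is the dimension of a vector space.

### 3.1. A complex that does not depend on the data

Let $\Pi=\mathbb P^p\times\mathbb P^q$ be a product of complex projective spaces, with $p,q\ge0$. We use three facts about its line bundles. They follow from the cohomology of projective space (Hartshorne, 1977, Theorem III.5.1) and the Künneth formula.

- **(P1)** $\mathcal O(a,b)$ has no cohomology if $-p\le a\le-1$ or $-q\le b\le-1$.
- **(P2)** $\mathcal O(a,b)$ has cohomology only in degree zero if $a,b\ge0$.
- **(P3)** $\chi(\mathcal O(a,-c-1))=(-1)^q\binom{a+p}p\binom cq$ if $a,c\ge0$.

Complexes are graded homologically, and $\mathbb H_i$ denotes hypercohomology on $\Pi$ in degree $-i$. A sheaf placed in degree $e$ thus has $\mathbb H_i=H^{e-i}$.

Fix linear forms $\alpha_1,\dots,\alpha_n$ on $\mathbb P^p$ such that any $p+1$ or fewer are independent. Fix $\beta_1,\dots,\beta_n$ on $\mathbb P^q$ in the same way. These forms are unrelated to the data.

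Regard a sign vector $\sigma\in\{-,0,+\}^n$ as a simplex whose vertices are the pairs $(i,\sigma_i)$ with $\sigma_i\ne0$. Label the vertex $(i,-)$ by $\alpha_i$ and the vertex $(i,+)$ by $\beta_i$. Define a complex $\mathcal K$ by

$$\mathcal K_e=\bigoplus_{|\sigma|=e}\mathcal O(-|\sigma_-|,-|\sigma_+|).$$

Its differential is the augmented simplicial boundary, in which deleting a vertex multiplies by its label. Equivalently,

$$\mathcal K=\bigotimes_{i=1}^n\Big[\mathcal O(-1,0)\oplus\mathcal O(0,-1)\xrightarrow{(\alpha_i,\beta_i)}\mathcal O\Big].$$

We write $\mathcal K(a,b)=\mathcal K\otimes\mathcal O(a,b)$, and similarly for other complexes. In the next lemma, $n$ is any nonnegative integer.

**Lemma 3.1.** *If $a,b\ge-1$ and $a+b=n-p-q-1$, then $\mathbb H_i(\mathcal K(a,b))=0$ for $i\ne n-p-q$.*

**Proof.** We use induction on $n$.

If $a=b=-1$, then $n<p+q$. Every $\sigma$ then has $|\sigma_-|<p$ or $|\sigma_+|<q$, so no summand has cohomology, by (P1). If $n=0$ and $(a,b)\ne(-1,-1)$, then $p=q=0$ and the claim is immediate.

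In the remaining cases $n\ge1$, and by symmetry we may assume $b\ge0$. Let $\mathcal K'$ be the tensor product of the first $n-1$ factors. The summands with $\sigma_n\ne+$ form the subcomplex

$$\mathcal K'(a,b)\otimes\big[\mathcal O(-1,0)\xrightarrow{\alpha_n}\mathcal O\big].$$

This is exact if $p=0$. Otherwise it is quasi-isomorphic to the restriction of $\mathcal K'(a,b)$ to $\{\alpha_n=0\}=\mathbb P^{p-1}\times\mathbb P^q$. Any $p$ or fewer of the restricted forms $\alpha_i$ are independent. By induction, the hypercohomology lies in degree $(n-1)-(p-1)-q=n-p-q$.

The quotient is $\mathcal K'(a,b-1)$ with all degrees raised by one. By induction, its hypercohomology also lies in degree $n-p-q$. The long exact sequence gives the claim. ∎

### 3.2. The sign vectors that are not realized

Fix a configuration $V$, and assume from now on that $p+q=d-1$. Let $\Delta$ be the set of sign vectors that are not faces of $V$. It includes the zero vector. Consider the $m$-dimensional space of linear dependencies and its open halfspaces:

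$$D=\Big\{\lambda\in\mathbb R^n:\sum_i\lambda_iz_i=0\Big\},\qquad U_{(i,\pm)}=\{\lambda\in D:\pm\lambda_i>0\}.$$

For $\sigma\ne0$, let $U_\sigma$ be the intersection of the halfspaces indexed by the vertices of $\sigma$. We claim that

$$\sigma\in\Delta\iff U_\sigma\ne\emptyset. \tag{7}$$

The space $D^\perp$ consists of the vectors $(\langle w,z_i\rangle)_i$. If one of them has sign $\sigma$, it has positive inner product with every element of $U_\sigma$, so $U_\sigma$ is empty.

Conversely, suppose that $U_\sigma$ is empty. By Gordan's alternative, there is $w\ne0$ whose sign vector is obtained from $\sigma$ by setting some entries to zero. The vectors $z_i$ orthogonal to $w$ are independent, so a small perturbation of $w$ realizes $\sigma$. This proves Eq. (7).

Thus $\Delta$ is the nerve of the $2n$ halfspaces. In particular it is a simplicial complex, and its summands form a subcomplex $\mathcal N\subset\mathcal K$.

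We use the nerve theorem in the following form (see Bauer, Kerber, Roll, & Rolle, 2023). The nerve of a finite family of open convex sets is homotopy equivalent to their union, and these equivalences commute up to homotopy with passing to subfamilies.

**Lemma 3.2.** *The complex $\mathcal N$ is quasi-isomorphic to $\mathcal O$ placed in degree $m$.*

**Proof.** A nonzero dependency has at least $d+1$ nonzero entries. Therefore

$$\text{each point of }D\setminus\{0\}\text{ lies in at least }d+1\text{ of the halfspaces.} \tag{8}$$

In particular, $\Delta\simeq D\setminus\{0\}\simeq S^{m-1}$. Choose a simplicial cocycle $\psi$ that generates $\widetilde H^{m-1}(\Delta;\mathbb C)$. It restricts to a generator on the nerve of any subfamily that still covers $D\setminus\{0\}$.

For $\sigma\in\Delta$ with $|\sigma|=m$, map the summand of $\sigma$ to $\mathcal O$ by multiplication with

$$\psi(\sigma)\prod_{i\in\sigma_-}\alpha_i\prod_{i\in\sigma_+}\beta_i. \tag{9}$$

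This defines a chain map, because $\psi$ is a cocycle. Its mapping cone is a bounded complex of vector bundles. It therefore suffices to show that the map is a quasi-isomorphism on the fibre at each closed point of $\Pi$.

Fix such a point, and call a vertex *null* if its label vanishes there. There are at most $p+q=d-1$ null vertices. By Eq. (8), the halfspaces of the other vertices cover $D\setminus\{0\}$.

On the fibre, the differential never deletes a null vertex. The fibre therefore splits as a direct sum indexed by the set $\tau$ of null vertices in $\sigma$. Rescale the basis by the nonzero labels and by signs. The summand of $\tau$ then becomes a shift of an augmented simplicial chain complex.

- If $\tau\ne\emptyset$, the simplicial complex is the nerve of the cover of $U_\tau$ by the non-null halfspaces. The set $U_\tau$ is nonempty and convex, so this summand is exact. The map in Eq. (9) vanishes on it.
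- If $\tau=\emptyset$, there is no shift, and the simplicial complex is the nerve of the non-null halfspaces. The summand has one-dimensional homology, in degree $m$. The map is evaluation of $\psi$, which is an isomorphism on that homology. ∎

### 3.3. Separating the low and the high levels

**Proof of Theorem 2.3.** Take $q=j$ and $p=d-1-j$, and put

$$\mathcal C=(\mathcal K/\mathcal N)(k,m-k).$$

This complex has one summand for each face $F$ of $V$, namely

$$\mathcal O(k-|F_-|,\;m-k-|F_+|)\quad\text{in degree }m+1+\dim F. \tag{10}$$

By Lemma 3.1, the hypercohomology of $\mathcal K(k,m-k)$ lies in degree $m+1$. By Lemma 3.2 and (P2), that of $\mathcal N(k,m-k)$ lies in degree $m$. The exact sequence

$$\mathbb H_i(\mathcal K(k,m-k))\to\mathbb H_i(\mathcal C)\to\mathbb H_{i-1}(\mathcal N(k,m-k))$$

shows that $\mathbb H_i(\mathcal C)=0$ for $i\ne m+1$.

Let $\mathcal C^-$ consist of the summands with $|F_-|\le k$, and let $\mathcal C^+$ consist of those with $|F_+|\le m-k$. Both are subcomplexes. They share no summand, because every face has $|F|\ge m+1$.

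Each remaining summand is $\mathcal O(-a,-b)$ with $a,b\ge1$ and

$$a+b=|F|-m\le d=p+q+1.$$

Hence $a\le p$ or $b\le q$, and the summand has no cohomology by (P1). It follows that

$$\mathbb H_i(\mathcal C)\cong\mathbb H_i(\mathcal C^-)\oplus\mathbb H_i(\mathcal C^+)\quad\text{for all }i.$$

In particular, the hypercohomology of $\mathcal C^-$ lies in the single degree $m+1$, so its dimension is given by the Euler characteristic. By Eq. (1), the second twist in Eq. (10) is $-(\dim F+k-|F_-|)-1$. Comparing (P3) with Eq. (6) gives

$$h_{j,k}(V)=\dim\mathbb H_{m+1}(\mathcal C^-)\ge0. \tag{11}$$

For the second claim let $j=0$. Then $\Pi=\mathbb P^{d-1}$, and the $\beta_i$ are nonzero constants. The closure of a face of level $t$ contains a face $F$ of dimension zero and level $t'\le t$. The summand of $F$ is a subcomplex of $\mathcal C^-$. Consider the composite

$$H^0(\mathcal O(k-t'))\to\mathbb H_{m+1}(\mathcal C^-)\to\mathbb H_m(\mathcal N(k,m-k))\cong H^0(\mathcal O(k)),$$

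whose second arrow is the connecting map. By Eq. (9), it is multiplication by $\psi(\partial F)\prod_{i\in F_-}\alpha_i$, up to a nonzero constant.

A nonzero $\lambda\in D$ has at most $m-1$ zeros, so it does not vanish on the whole support of $F$. It is orthogonal to a vector with sign $F$, so it agrees in sign with $F$ at some nonzero entry. The $m+1$ halfspaces of $F$ therefore cover $D\setminus\{0\}$. Their nerve is the boundary of the simplex $F$, and hence $\psi(\partial F)\ne0$. The composite is injective, and Eq. (11) gives $h_{0,k}(V)\ge\binom{k-t'+d-1}{d-1}\ge\binom{k-t+d-1}{d-1}$. ∎

### 3.4. Recovering the face counts

A configuration is *coneighborly* if it has no face of level less than $m/2$. A *Gale dual* $V^*$ is a configuration of $n$ vectors in $\mathbb R^m$ whose matrix has row space $D$. We use the following results of Streltsova and Wagner (2025b, Theorem 6, Corollaries 21 and 27, Example 22).

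- **(G1)** For configurations $V,W$ of $n$ vectors in $\mathbb R^d$, there is a matrix $g_{i,l}=g_{i,l}(V\to W)$, with $0\le i\le d$ and $0\le l\le m$, such that $g_{i,l}=-g_{d-i,l}=-g_{i,m-l}$ and
$$f_W-f_V=\sum_{i,l}g_{i,l}\,(x+y)^i(1+x)^{d-i}y^l .$$
- **(G2)** These matrices satisfy $g_{i,l}(V\to W)=g_{l,i}(W^*\to V^*)$.
- **(G3)** The *cocyclic* configuration $z_i=(-1)^i(1,i,\dots,i^{d-1})$ is coneighborly, and so is $V_{\rm cyc}^*$.

By (G3), a single sample may have no dichotomy with fewer than $m/2$ errors. The expectation in Theorem 2.1 is therefore essential.

Put $B_j=(x+y)^j(1+x)^{d-1-j}$ for $0\le j<d$. Then

$$(1-y)B_j=(x+y)^j(1+x)^{d-j}-(x+y)^{j+1}(1+x)^{d-j-1}. \tag{12}$$

**Lemma 3.3.** *Let $V$ and $V^0$ be configurations of $n$ vectors in $\mathbb R^d$, with $V^0$ coneighborly. For $0\le j<d$ and $0\le k<m/2$,*

$$h_{j,k}(V)=\sum_{i\le j}g_{i,k}(V^0\to V)=h_{d-1-j,k}(V). \tag{13}$$

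*Moreover,*

$$f_V-f_{V^0}=(1-y)\sum_{j=0}^{d-1}\sum_{l<m/2}h_{j,l}(V)\,B_j\,(y^l-y^{m-l}). \tag{14}$$

**Proof.** Let $p=d-1-j$, and define a linear functional on polynomials by coefficient extraction:

$$\Lambda(P)=(-1)^p[u^kz^j]\;\frac{(1+z)^{d-1+k}}{(1-u)^{p+1}}\;P\Big(\frac{-1}{1+z},\frac u{1+z}\Big).$$

Evaluating it on the monomials $x^sy^t$ shows that $\Lambda(f_V)=h_{j,k}(V)$. With $c=i-p-1$, we also have

$$\Lambda\big((x+y)^i(1+x)^{d-i}y^l\big)=(-1)^{p+i}\,[u^{k-l}](1-u)^c\;\cdot\;[z^c](1+z)^{k-l-1}.$$

This is zero if $c<0$ or $l>k$. If $c\ge0$ and $l<k$, a nonzero value would require $k-l\le c\le k-l-1$, which is impossible. If $c\ge0$ and $l=k$, the value is $-1$.

Since $h_{j,k}(V^0)=0$, (G1) gives $h_{j,k}(V)=-\sum_{i\ge d-j}g_{i,k}$. The skew-symmetry in $i$ yields Eq. (13). Summation by parts in (G1), using Eq. (12) and both skew-symmetries, yields Eq. (14). ∎

Divide Eq. (14) by $1-y$ and compare the coefficients of $x^{d-1}y^k$. For $k<m/2$ this gives $\sum_jh_{j,k}(V)=f_{d-1,\le k}(V)$. By Theorem 2.3,

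$$0\le h_{j,k}(V)\le2\binom n{d-1}\qquad(k<m/2). \tag{15}$$

## 4. A sharp lower bound on the annealed Local VC-Entropy

We apply Theorem 2.3 to a very large sample and then pass to its subsamples. The result extends the continuous $h$-function of Wagner and Welzl (2001) to a family of $d$ functions, which determine the expected counts at all levels.

**Lemma 4.1.** *Let $W$ and $W^0$ be configurations of $N\ge n$ vectors in $\mathbb R^d$, with $W^0$ coneighborly. Put $M=N-d$ and $\kappa_l(y)=[z^m](1+zy)^l(1+z)^{M-l}$. Writing $W_I$ for the subconfiguration indexed by $I$, we have*

$$\sum_{|I|=n}\big(f_{W_I}-f_{W^0_I}\big)=(1-y)\sum_j\sum_{l<M/2}h_{j,l}(W)\,B_j\,(\kappa_l-\kappa_{M-l}). \tag{16}$$

**Proof.** The weight vectors that realize a face $G$ of $W_I$ form a relatively open convex cone. This cone is partitioned by the faces $F$ of $W$ that restrict to $G$. Additivity of the compactly supported Euler characteristic gives

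$$\sum_{F:\,F|_I=G}(-1)^{|F_0\setminus I|}=1.$$

Summing over $G$ and $I$, we get

$$\sum_{|I|=n}f_{W_I}(x,y)=[z^n]\,(1+z)^Nf_W\Big(\frac{zx-1}{1+z},\frac{1+zy}{1+z}\Big).$$

The substitution on the right multiplies each of $x+y$, $1+x$ and $1-y$ by $z/(1+z)$. The whole operation therefore sends $(1-y)B_jy^l$ to $(1-y)B_j\kappa_l$. Apply it to Eq. (14) for $W$ and $W^0$. ∎

**Theorem 4.2.** *For every nondegenerate $\mu$ there are measurable functions $\rho_0,\dots,\rho_{d-1}:[0,1/2]\to[0,2]$ such that, for all $n>d$,*

$$\mathbb E f_{V_n}-f^\circ=(1-y)\,\frac{n!}{m!}\sum_{j=0}^{d-1}B_j\sum_{l=0}^my^l\int_0^{1/2}\rho_j(u)\,e_u(l)\,du. \tag{17}$$

*They satisfy $\rho_j=\rho_{d-1-j}$, and $\rho_0(u)\ge(u-L^*)^{d-1}/(d-1)!$ for almost every $u\in(L^*,1/2)$.*

**Proof.** In Eq. (16), let $W$ come from $N$ independent draws from $\mu$, and let $W^0$ be cocyclic. Divide by $\binom Nn$, take expectations, and let $N\to\infty$ with $n$ fixed.

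On the left, the first term is $\mathbb E f_{V_n}$. For $I=\{i_1<\dots<i_n\}$, the configuration $W^0_I$ has the same faces as $V_{\rm cyc}$ with its vectors multiplied by $(-1)^{i_1},\dots,(-1)^{i_n}$. For a uniformly random $I$, these signs converge in law to independent fair signs. Indeed, $I$ meets each pair $\{2a-1,2a\}$ at most once with probability tending to one, and the choices within the pairs are then independent and uniform. The second term therefore converges to $f^\circ$.

On the right, define

$$\rho_j^N(u)=N^{1-d}\,\mathbb E h_{j,l}(W)\quad\text{for }\frac lN\le u<\frac{l+1}N,\ \ l<M/2,$$

and put $\rho_j^N=0$ elsewhere on $[0,1/2]$. By Eq. (15), $0\le\rho_j^N\le2$. Pass to a subsequence, independent of $n$, along which each $\rho_j^N$ has a weak-$*$ limit $\rho_j$ in $L^\infty[0,1/2]$. Coefficientwise and uniformly in $u$,

$$N^d\binom Nn^{-1}\kappa_{\lfloor uN\rfloor}(y)\longrightarrow\frac{n!}{m!}(1-u+uy)^m .$$

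The same holds for $\kappa_{M-\lfloor uN\rfloor}$, with $u$ replaced by $1-u$ in the limit. This proves Eq. (17). The symmetry of the $\rho_j$ follows from Eq. (13).

Fix $\varepsilon>0$ and a classifier with error less than $L^*+\varepsilon$. By the law of large numbers, $W$ has a face of level at most $(L^*+\varepsilon)N$ with probability tending to one. The second part of Theorem 2.3 gives

$$\liminf_N\rho_0^N(u)\ge\frac{(u-L^*-\varepsilon)^{d-1}}{(d-1)!}\qquad(L^*+\varepsilon<u<1/2).$$

By Fatou's lemma this bound passes to the weak-$*$ limit. Let $\varepsilon\to0$. ∎

**Proof of Theorem 2.1.** The difference $\mathbb E f_{s,\le k}(V_n)-f^\circ_{s,\le k}$ is the coefficient of $x^sy^k$ in Eq. (17) divided by $1-y$. Only terms with $l\le k$ contribute, and each $B_j$ has nonnegative coefficients. For $k\le m/2$ all contributions are therefore nonnegative, which proves (a).

For $s=0$, the coefficient is

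$$\frac{n!}{m!}\sum_{j=0}^{d-1}\int_0^{1/2}\rho_j(u)\,e_u(k-j)\,du. \tag{18}$$

Keeping only the term $j=0$ and using the lower bound on $\rho_0$ proves (b).

For (c), pair $j$ with $j'=d-1-j\ge j$ in Eq. (18). Since $\rho_j=\rho_{j'}$, it suffices to prove

$$e_u(k-j')+e_u(k-j)\ge0\qquad(0<u<1/2). \tag{19}$$

Write $k-j'=m/2-a$ and $k-j=m/2+b$. Then $a-b=n-1-2k$ and $a+b=j'-j$ are nonnegative integers, so $a\ge|b|$. If $b\le0$, both terms of Eq. (19) are nonnegative.

Otherwise $0<b\le a\le d-1$, and we must show that $e_u(m/2-a)\ge e_u(m/2-b)$. With $\theta=\ln((1-u)/u)$,

$$e_u(m/2-t)=2\big(u(1-u)\big)^{m/2}\cdot t\binom m{m/2-t}\cdot\frac{\sinh(t\theta)}t .$$

The last factor increases with $t$. When $t$ increases by one, the middle factor is multiplied by

$$\frac{(t+1)(m/2-t)}{t\,(m/2+t+1)},$$

which is at least one when $m\ge4t(t+1)$. This condition holds for $t=b,\dots,a-1$, because $m\ge4d^2-d\ge4(d-1)^2$. This proves Eq. (19). ∎

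**Remark 4.3.** The bound $f^\circ_{0,\le k}$ extends to arbitrary distributions, for the same values of $k$, if points on the decision boundary may receive either label. In that case one counts the patterns $\sigma\in\{\pm1\}^n$ with at most $k$ errors for which some $w\ne0$ satisfies $\sigma_i\langle w,X_i\rangle\ge0$ for all $i$.

To see this, replace $X_i$ by $X_i+\varepsilon G_i$, with independent standard Gaussian vectors $G_i$. The perturbed distribution is nondegenerate. By compactness of the unit sphere, for all sufficiently small $\varepsilon$ every perturbed dichotomy with at most $k$ errors is among the counted patterns. The counts are bounded by $2^n$, so the reverse Fatou lemma gives the claim.

## 5. The admissible range of the error profile

The upper bound comes from applying Theorem 2.3 to the Gale dual.

**Proof of Theorem 2.2.** The linear functional $y^t\mapsto\phi(t)$ sends $(1-y)^2y^t$ to

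$$\phi(t)-2\phi(t+1)+\phi(t+2)\ge0.$$

It therefore suffices to show that each of $f_{V_{\rm cyc}}-f_V$ and $\mathbb E f_{V_n}-f^\circ$ is $(1-y)^2$ times a polynomial with nonnegative coefficients.

For the first difference, let $\delta_{i,l}=g_{i,l}(V\to V_{\rm cyc})$. By (G2), $\delta_{i,l}=g_{l,i}(V^*_{\rm cyc}\to V^*)$, and $V_{\rm cyc}^*$ is coneighborly by (G3). Apply Eq. (13) and Theorem 2.3 to $V^*$, for which the roles of $d$ and $m$ are exchanged. They give

$$\sum_{l'\le l}\delta_{i,l'}=h_{l,i}(V^*)\ge0\qquad(i<d/2,\ \ 0\le l<m).$$

Since $\sum_l\delta_{i,l}=0$, it follows that

$$\sum_l\delta_{i,l}\,y^l=(1-y)\sum_{l<m}h_{l,i}(V^*)\,y^l .$$

Pair $i$ with $d-i$ in (G1), and telescope with Eq. (12):

$$f_{V_{\rm cyc}}-f_V=(1-y)^2\sum_{i<d/2}\ \sum_{l<m}h_{l,i}(V^*)\,y^l\sum_{j=i}^{d-1-i}B_j . \tag{20}$$

This proves Eq. (4), and with it the upper bound in Eq. (5).

For the second difference, put $c_{j,l}=\int_0^{1/2}\rho_j(u)e_u(l)\,du$. These numbers satisfy $c_{j,l}=-c_{j,m-l}$ and are nonnegative for $l\le m/2$. Their partial sums in $l$ are thus nonnegative, and their total is zero. Hence $\sum_lc_{j,l}y^l$ is $1-y$ times a polynomial with nonnegative coefficients. Eq. (17) now gives the lower bound in Eq. (5).

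The lower end is attained by independent fair labels, by Eq. (2). The upper end is attained by $Y=1$ and $X=(1,T,\dots,T^{d-1})$, with $T$ uniform on $[0,1]$. ∎

The choice $\phi(t)=\max(k+1-t,0)$ gives the following.

**Corollary 5.1.** *For every configuration $V$, every $0\le s<d$ and every $k\ge0$,*

$$\sum_{t\le k}f_{s,\le t}(V)\le\sum_{t\le k}f_{s,\le t}(V_{\rm cyc}).$$

For $k=0$ this is McMullen's Upper Bound Theorem. The Eckhoff–Linhart–Welzl conjecture, in the form stated by Streltsova and Wagner (2025a, Conjecture 20), asks for the inequality term by term when $t<m/2$.

## 6. Conclusions

For linear classifiers and nondegenerate distributions, the annealed Local VC-Entropy at any radius $k/n$ with $k\le(n-d)/2$ has the exact minimum

$$\ln C(n,d)+\ln\mathbb P\{\mathrm{Bin}(n,1/2)\le k\},$$

attained by random labels. For convex functions of the number of errors, both extremes of the expected total are determined: random labels give the minimum, and the moment curve gives the maximum.

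Two questions about the lower bound remain open here. We have not proved it for $(n-d)/2<k<n/2$ when $n<4d^2$. It also concerns the expected number of low-error dichotomies, and for $k\ge1$ it does not say whether random labels minimize the probability that at least one exists.
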